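# Cross-Validation and Essential Stability

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $k$-fold cross-validation estimate averages $k$ dependent holdout estimates. Kale, Kumar, and Vassilvitskii bounded the variance of its generalization error in terms of the mean-square stability of the learning algorithm. They asked whether the bound can be tightened, and which stability notion is necessary and sufficient for variance reduction. Later work tightened the bound, but the known stability bounds can still overestimate the variance by a factor of order $k$.

We define *essential stability*, a relaxation of mean-square stability. For every symmetric algorithm and every $k$, it determines the cross-validation variance to within $1/k$ times the holdout variance. It is therefore necessary and sufficient for a reduction of order $k$. For regularized risk minimizers that generalize in a noisy setting, it determines the variance up to a factor $1+o(1)$, with no assumption of convexity or smoothness. We also find the best possible bound in terms of mean-square stability itself, for every number and size of folds.

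**Keywords:** cross-validation, stability, variance reduction, risk minimization.

## 1 Introduction

A learned hypothesis is of limited use without an estimate of its error rate. The holdout method obtains one by reserving part of the data for testing. Cross-validation uses the data more fully: it divides $m=nk$ examples into $k$ folds of size $n$, holds out each fold in turn, and averages the results. If the $k$ estimates were independent, averaging would divide the variance by $k$. They are dependent, because every example that tests one hypothesis helps to train all the others.

Write $\mathtt{gen}_1$ for the generalization error of one holdout estimate and $\mathtt{gen}_{\mathtt{cv}}$ for that of the average. Blum, Kalai, and Langford [2] proved that the second never has larger variance than the first. The main theorem of Kale, Kumar, and Vassilvitskii [8] quantifies the gain: for a $\beta$-mean-square stable algorithm,

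$$\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\le\frac1k\mathbf{var}[\mathtt{gen}_1]+\Big(1-\frac1k\Big)\sqrt{\frac{\beta\,\mathbf{var}[\mathtt{gen}_1]}{2}}.\tag{1}$$

In this paper we replace the square root by a stability parameter that also bounds the variance from below.

### 1.1 Algorithm stability

Kumar, Lokshtanov, Vassilvitskii, and Vattani [9] replaced the square root in (1) by a term linear in the *loss stability* $\gamma\le\beta$. Bayle, Bayle, Janson, and Mackey [1] derived asymptotic linearity from loss stability, and from a weaker condition when $k$ is fixed. Nachum, Urbanke, and Weinberger [10, 11] showed that stability bounds can be far from the truth even for the majority rule. They also report an error in [8]; inequality (1) itself is correct, and follows from our Theorem 3.

The closest results are those of Pintelas [14] and of Du, Liu, Li, and Guo [5]. Both use the Hoeffding decomposition (see also [13]) to find the worst variance ratio over all symmetric algorithms. The proof in [5] bounds the covariance of two folds by half of a quantity $\tilde\gamma\le\gamma$, which we call *smoothed stability*. Pintelas expresses this covariance exactly, as a sum whose terms carry correlation coefficients in $[-1,1]$.

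We build on these two computations. They do not by themselves give a necessary stability condition: the terms of the exact sum can have either sign, and the bound through $\tilde\gamma$ can be loose by a factor of order $k$ (Lemma 3).

### 1.2 Contributions

Our first contribution is the notion of essential stability $\beta^*$, which satisfies $\beta^*\le\tilde\gamma\le\gamma\le\beta$. We prove that every symmetric algorithm obeys

$$\Big(1-\frac1k\Big)\frac{\beta^*}{2}\;\le\;\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\;\le\;\frac1k\mathbf{var}[\mathtt{gen}_1]+\Big(1-\frac1k\Big)\frac{\beta^*}{2}.$$

This supplies the necessary and sufficient notion sought in [8], up to a constant factor in the reduction. For arbitrary algorithms, any notion that is preserved under averaging must lose such a factor (Lemma 5).

Our second contribution is the optimal form of (1) for all $n$, $k$, and $\beta$ (Theorem 3). For comparison, put $x=\beta/(2\,\mathbf{var}[\mathtt{gen}_1])$, suppose $x\le1$, and let $n$ and then $k$ tend to infinity. The bounds on the correlation of two folds are as follows.

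| Source | Bound |
|---|---|
| Kale et al. [8] | $\sqrt x$ |
| Kumar et al. [9] | $O(x)$ |
| Pintelas [14], Du et al. [5] | $1/e$ |
| Theorem 3 (attained) | $xe^{-x}$ |

Our third contribution concerns regularized risk minimizers, over any class and with any regularizer. For these, our upper bound is an equality up to $2M\omega/m$, where $M$ bounds the loss and $\omega$ is the expected gap between error rate and training error (Theorem 4). When $M\omega$ is small compared with the variance of the loss, this characterizes the sharp factor $(1+o(1))/k$. It also shows that the fixed-$k$ sufficient condition of [1] is necessary for a broad family of risk minimizers (Theorem 5).

## 2 Preliminaries

Examples are drawn i.i.d. from a distribution $\mathcal D$ on a space $\mathcal Z$. Data sets are indexed families, so subsets refer to positions. A learning algorithm $\mathcal A$ maps a data set to a hypothesis. As in [8], it is *symmetric*, meaning that it ignores the order of its input. All functions are assumed measurable, and $\|\cdot\|$ is the $L_2$ norm.

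**Error rate and generalization error.** A hypothesis $h$ has loss $\ell_h(z)\in[0,M]$ on an example $z$. Its error rate is $\bar\ell_h=\mathbb E_z[\ell_h(z)]$, and its average loss on a data set $T$ is $\ell_h(T)$. Its generalization error on $T$ is $\ell_h(T)-\bar\ell_h$.

**Cross-validation.** Let $k\ge2$ and $n\ge1$. A sample $U$ of size $m=nk$ is split into folds $T_1,\dots,T_k$ of size $n$, so training sets have size $N:=(k-1)n$. For $|S|=N$ define

$$L(S,z):=\ell_{\mathcal A(S)}(z),\qquad g(S,z):=L(S,z)-\bar\ell_{\mathcal A(S)},\qquad\sigma^2:=\|g\|^2.$$

We assume $\sigma>0$. The holdout and cross-validation generalization errors are

$$\mathtt{gen}_i:=\frac1n\sum_{z\in T_i}g(U\setminus T_i,z),\qquad\mathtt{gen}_{\mathtt{cv}}:=\frac1k\sum_{i=1}^k\mathtt{gen}_i.$$

Given $U\setminus T_i$, the terms of $\mathtt{gen}_i$ are i.i.d. with mean zero. Hence $\mathbf{var}[\mathtt{gen}_1]=\sigma^2/n$. Expanding the variance of the average gives

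$$\varrho:=\frac{k\,\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]}{\mathbf{var}[\mathtt{gen}_1]}=1+\frac N{\sigma^2}\,\mathbf{cov}(\mathtt{gen}_1,\mathtt{gen}_2).\tag{2}$$

Independent estimates would have $\varrho=1$.

In examples we specify $L$ or $g$ directly. This is legitimate because any bounded nonnegative $L$ that is symmetric in $S$ is the absolute loss of the predictor $L(S,\cdot)$ when all labels are zero.

## 3 Essential stability

Let $\mathcal F_r$ be the space of square-integrable functions $f(S,z)$, with $|S|=r$, that are symmetric in $S$. Write $f^\circ:=f-\mathbb E_z[f]$, and call $f$ *centered* if $f=f^\circ$. Thus $g=L^\circ$.

**Definition 1 (Mean-square stability [8]).** *For $f\in\mathcal F_r$ let*
$$\mathrm{ms}(f):=\mathbb E\big[(f(S,z)-f(S',z))^2\big],$$
*where $S'$ is $S$ with one example redrawn. The algorithm is $\beta$-mean-square stable if $\mathrm{ms}(L)\le\beta$.*

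The loss stability of [9] is $\gamma:=\mathrm{ms}(g)$. We relax it in two steps. The first averages over the other examples in the fold of the redrawn example.

**Definition 2 (Smoothed stability).** *Let $q:=N-n+1$. The smoothed loss $\tilde L\in\mathcal F_q$ is*
$$\tilde L(Q,z):=\mathbb E_P[L(Q\cup P,z)],$$
*where $P$ consists of $n-1$ fresh examples. The smoothed stability is $\tilde\gamma:=\mathrm{ms}(\tilde L^\circ)$.*

The second step discards changes in the loss that cancel when summed over a sample. For $f\in\mathcal F_r$ and $Z=(z_0,\dots,z_r)$, the *leave-one-out generalization error* is

$$\mathrm{loo}(f)(Z):=\frac1{r+1}\sum_{i=0}^rf^\circ(Z\setminus z_i,z_i).$$

Two functions in $\mathcal F_r$ are *equivalent* if these errors agree almost surely.

**Definition 3 (Essential stability).** *The essential stability of $\mathcal A$ is*
$$\beta^*:=\inf\{\mathrm{ms}(f):f\in\mathcal F_q\text{ is equivalent to }\tilde L\}.$$

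**Remark 1.** To bound $\beta^*$ it is enough to exhibit one equivalent function that is mean-square stable. It need not be bounded, and it may depend on $\mathcal D$.

**Lemma 1.** *If $\mathcal A$ is $\beta$-mean-square stable, then $\beta^*\le\tilde\gamma\le\gamma\le\beta$.*

*Proof.* The first inequality holds because $\tilde L^\circ$ is equivalent to $\tilde L$. The second is Jensen's inequality for the average over $P$. For the third, fix $S,S'$ and bound the variance of $L(S,z)-L(S',z)$ over $z$ by its second moment. □

## 4 Variance reduction via cross-validation

Our main tool is a classical orthogonal decomposition. Call a function of several examples *degenerate* if its mean over any one argument is zero when the others are held fixed.

**Theorem 1 (Hoeffding decomposition [6, 7]).** *Every centered $f\in\mathcal F_r$ has a unique expansion*
$$f(S,z)=\sum_{A\subseteq S}f_{|A|}(A;z)$$
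*whose kernels $f_0,\dots,f_r$ are square-integrable, degenerate, and symmetric in $A$. They are given by*
$$f_{|A|}(A;z)=\sum_{C\subseteq A}(-1)^{|A\setminus C|}\,\mathbb E[f\mid C,z].$$
*Degenerate functions of different subsets of an i.i.d. sample are orthogonal.*

We will use the weights

$$w_d:=\binom{N-n}{d-1}\Big/\binom{N-1}{d-1}\in[0,1],\qquad1\le d\le N.$$

They satisfy $w_1=1$ and $\binom{N-n}{d-1}=\frac{d\,w_d}N\binom Nd$.

The following is our main result.

**Theorem 2.** *For every symmetric algorithm, every distribution, and all $n\ge1$, $k\ge2$,*
$$\Big(1-\frac1k\Big)\frac{\beta^*}2\;\le\;\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\;\le\;\frac1k\mathbf{var}[\mathtt{gen}_1]+\Big(1-\frac1k\Big)\frac{\beta^*}2.$$
*In particular, along any sequence of instances and for any target $\eta\ge1/k$,*
$$\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]=O(\eta\,\mathbf{var}[\mathtt{gen}_1])\quad\Longleftrightarrow\quad\beta^*=O(\eta\,\mathbf{var}[\mathtt{gen}_1]).$$

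*Proof.* We split each kernel into a part that treats test and training examples alike and a remainder. This is a discrete version of the splitting into gradient and divergence-free parts in Malliavin calculus [12]. For a set $B$ of $d+1$ examples, put

$$f_d^+(B):=\frac1{d+1}\sum_{z\in B}f_d(B\setminus z;z),\qquad f_d^-:=f_d-f_d^+.$$

The function $f_d^+$ is the average of $f_d$ over all permutations of its arguments. It is therefore degenerate, and it is the orthogonal projection of $f_d$ onto the fully symmetric functions. For the kernels of $g$, set

$$\lambda_d:=\binom Nd\|g_d\|^2,\qquad\lambda_d^\pm:=\binom Nd\|g_d^\pm\|^2.$$

Then $\lambda_d=\lambda_d^++\lambda_d^-$ and $\sum_{d=0}^N\lambda_d=\sigma^2$.

We first compute $\beta^*$. Let $f\in\mathcal F_r$ be centered. Redrawing an example changes only the terms containing it, so orthogonality gives

$$\mathrm{ms}(f)=2\sum_{d=1}^r\binom{r-1}{d-1}\|f_d\|^2.\tag{3}$$

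Grouping the terms of $\mathrm{loo}(f)$ by the set of examples they involve gives

$$\mathrm{loo}(f)(Z)=\frac1{r+1}\sum_{d=0}^r(d+1)\sum_{B\subseteq Z,\ |B|=d+1}f_d^+(B).\tag{4}$$

The terms of (4) are orthogonal. Hence two centered functions are equivalent exactly when their symmetrized kernels agree for every $d$.

Averaging over $P$ removes the terms of $g$ that meet $P$, so the kernels of $\tilde L^\circ$ are $g_0,\dots,g_q$. Centering preserves equivalence and does not increase $\mathrm{ms}$, so Definition 3 may be restricted to centered $f$. Any centered $f$ equivalent to $\tilde L$ has $\|f_d\|\ge\|f_d^+\|=\|g_d^+\|$. The choice $f_d=g_d^+$ attains equality for all $d$ at once. Thus (3), with $q-1=N-n$, yields

$$\frac{\beta^*}2=\frac1N\sum_{d\ge1}d\,w_d\lambda_d^+,\qquad\frac{\tilde\gamma}2=\frac1N\sum_{d\ge1}d\,w_d\lambda_d,\qquad\frac\gamma2=\frac1N\sum_{d\ge1}d\,\lambda_d.\tag{5}$$

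We next compute the covariance. Let $S=U\setminus(T_1\cup T_2)$, and fix $z\in T_1$ and $z'\in T_2$. By symmetry,

$$\mathbf{cov}(\mathtt{gen}_1,\mathtt{gen}_2)=\mathbb E[g(S\cup T_2,z)\,g(S\cup T_1,z')].\tag{6}$$

Expand both factors by Theorem 1. A pair of terms contributes only if both involve the same examples. A term of the first factor meets $T_1$ exactly in $z$, and a term of the second meets $T_2$ exactly in $z'$. The common set must therefore be $C\cup\{z,z'\}$ with $C\subseteq S$. This recovers the formula of [14]:

$$\mathbf{cov}(\mathtt{gen}_1,\mathtt{gen}_2)=\sum_{d\ge1}\binom{N-n}{d-1}c_d,\qquad c_d:=\mathbb E[g_d(C\cup z';z)\,g_d(C\cup z;z')],$$

where $|C|=d-1$.

The symmetry of $g_d$ in its training arguments now gives

$$\|g_d^+\|^2=\langle g_d,g_d^+\rangle=\frac{\|g_d\|^2+d\,c_d}{d+1},\qquad\text{so}\qquad c_d=\|g_d^+\|^2-\frac1d\|g_d^-\|^2.\tag{7}$$

The factor $1/d$ is what limits cancellation between different orders. Substituting into (2),

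$$m\,\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]=\varrho\,\sigma^2=\sigma^2+\sum_{d\ge1}d\,w_d\lambda_d^+-\sum_{d\ge1}w_d\lambda_d^-.\tag{8}$$

By (5), the first sum is $N\beta^*/2$. The second lies between $0$ and $\sigma^2$. Dividing by $m$ completes the proof, since $N/m=1-1/k$ and $\sigma^2/m=\mathbf{var}[\mathtt{gen}_1]/k$. □

We now determine exactly what mean-square stability implies. Let $\varphi=\varphi_{n,k}$ be the function on $[0,\infty)$ with

$$\varphi(0)=0,\qquad\varphi(d)=d\,w_d\quad(d=1,\dots,k-1),$$

that is linear between consecutive integers and constant on $[k-1,\infty)$.

**Theorem 3.** *Suppose that $\mathcal A$ is $\beta$-mean-square stable, or only that $\gamma\le\beta$. Put*
$$t:=\frac{(k-1)\beta}{2\,\mathbf{var}[\mathtt{gen}_1]}=\frac{N\beta}{2\sigma^2}.$$
*Then*
$$\frac{1-\min(t,1)}k\,\mathbf{var}[\mathtt{gen}_1]\;\le\;\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\;\le\;\frac{1+\varphi(t)}k\,\mathbf{var}[\mathtt{gen}_1].$$
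*For all $n\ge1$, $k\ge2$, and $t\ge0$, each bound is attained by a $\beta$-mean-square stable algorithm with bounded loss.*

*Proof.* For $1\le d<N$ we have $w_{d+1}=w_d\big(1-\frac{n-1}{N-d}\big)$, and hence

$$(d+1)w_{d+1}-d\,w_d=w_d\Big(1-\frac{(d+1)(n-1)}{N-d}\Big)=w_d\,\frac{N+1-n(d+1)}{N-d}.$$

For $d\le k-2$, the two factors in the middle expression are positive, at most $1$, and nonincreasing in $d$. For $d\ge k-1$, the last expression is nonpositive. Since $\varphi(1)=1$, it follows that $\varphi$ is concave and nondecreasing, and that

$$d\,w_d\le\varphi(d)\quad(1\le d\le N),\qquad\varphi(t)\le\min(t,k-1).\tag{9}$$

The numbers $\lambda_d/\sigma^2$ form a probability distribution on $\{0,\dots,N\}$, whose mean is at most $t$ by (5). By (8), (9), and Jensen's inequality,

$$\varrho-1\le\sum_{d\ge0}\varphi(d)\frac{\lambda_d}{\sigma^2}\le\varphi(t),\qquad1-\varrho\le\sum_{d\ge1}\frac{\lambda_d}{\sigma^2}\le\min(t,1).$$

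To attain the upper bound we mix two of the parity rules of [14]. Let examples be uniform signs, and write

$$\chi_d(S):=\binom Nd^{-1/2}\sum_{A\subseteq S,\ |A|=d}\ \prod_{y\in A}y.$$

Let $\tau=\min(t,k-1)$, and let $\pi$ be the distribution on $\{\lfloor\tau\rfloor,\lceil\tau\rceil\}$ with mean $\tau$. Take $L$ to be a constant plus

$$g(S,z)=z\sum_d\sqrt{\pi_d}\,\chi_d(S).\tag{10}$$

Its kernels are fully symmetric, so $\lambda_d=\lambda_d^+=\pi_d$. Thus $\sigma^2=1$, $\mathrm{ms}(L)=2\tau/N\le2t/N$, and $\varrho=1+\varphi(t)$.

For the lower bound, let $z=(u,v)$ be a pair of independent uniform signs and let $\tau=\min(t,1)$. Take $L$ to be a constant plus

$$g(S,z)=\sqrt{1-\tau}\,u+\sqrt{\frac\tau{2N}}\sum_{i=1}^N(uv_i-vu_i).$$

Here $\lambda_0=1-\tau$ and $\lambda_1=\lambda_1^-=\tau$. So $\sigma^2=1$, $\mathrm{ms}(L)=2\tau/N$, and $\varrho=1-\tau$. □

## 5 Discussion of the variance reduction bounds

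Put $x=t/(k-1)$. By (9), $\varphi(t)/(k-1)\le\min(x,1)\le\sqrt x$, so Theorem 3 implies (1).

The linear bound of [9], with its best constant, reads $\varrho\le1+t$. The universal bound of [5, 14] reads $\varrho\le1+\varphi(k-1)$. Theorem 3 is strictly stronger than both whenever $n\ge2$ and $1<t<k-1$.

For fixed $k$ and $d$, as $n\to\infty$,

$$w_d\to\Big(1-\frac1{k-1}\Big)^{d-1}.\tag{11}$$

Letting $k\to\infty$ gives the limit $xe^{-x}$ stated in Section 1.2.

The proof of Theorem 2 also lets us transfer leave-one-out variance bounds to every $k$, with no stability assumption.

**Lemma 2.** *Every symmetric algorithm satisfies*
$$\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\le\frac1k\mathbf{var}[\mathtt{gen}_1]+\frac{N+1}m\,\mathbf{var}[\mathrm{loo}(L)].$$

*Proof.* By (4) and the identity $(d+1)\binom{N+1}{d+1}=(N+1)\binom Nd$,
$$(N+1)\,\mathbf{var}[\mathrm{loo}(L)]=\sum_{d\ge0}(d+1)\lambda_d^+.$$
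This is at least the first sum in (8). □

Theorem 2 can improve on all the earlier bounds simultaneously, by a factor of order $k$.

**Lemma 3.** *For all $n,k$ there is an algorithm with $\tilde\gamma/2\ge\mathbf{var}[\mathtt{gen}_1]/e$ and $\beta^*/2\le\mathbf{var}[\mathtt{gen}_1]/k$.*

*Proof.* Let $z=(u,v)$ as above, let $d=k-1$, and take $g(S,z)=u\,\chi_d(v_1,\dots,v_N)$. Then $\lambda_d=\sigma^2=1$ and $c_d=0$, so (7) gives $\lambda_d^+=1/k$. By (5), $\tilde\gamma/2=w_{k-1}/n$ and $\beta^*=\tilde\gamma/k$. Finally,
$$1\ge w_{k-1}=\prod_{j=1}^{k-2}\Big(1-\frac{n-1}{N-j}\Big)\ge\Big(1-\frac1{k-1}\Big)^{k-2}\ge\frac1e.\qquad\square$$

### 5.1 Sharpness in the noisy setting

Following [8], call a sequence of instances *noisy* if $M$ is fixed and $\sigma^2=\Omega(1)$. The rule (10) can have small variance relative to its range. The next lemma shows that excluding such rules does not materially improve Theorem 3.

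**Lemma 4.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. For all $n$, $k$, and $t>0$, some algorithm with loss in $[0,1]$ has*
$$\sigma^2\ge\delta,\qquad\mathrm{ms}(L)\le\frac{2t\sigma^2}N,\qquad\varrho\ge1+(1-\varepsilon)\varphi(t).$$

*Proof.* Let $\xi$ be standard normal. Choose $b>0$ so that $p:=\Pr[|\xi|\le b]$ satisfies $p^4\ge1-\varepsilon$, and let $\psi$ clip its argument to $[-b,b]$.

Let $f$ be the function (10) for the parameter $p^2t$. Draw examples uniformly from $\{\pm1\}^D$. Apply $f$ to each coordinate, and let $F$ be the sum of the $D$ results divided by $\sqrt D$. Take $L=b+\psi(F)$. Since $F$ is odd in the test example, $g=\psi(F)$. Since $\psi$ is $1$-Lipschitz,
$$\mathrm{ms}(L)\le\mathrm{ms}(F)=\mathrm{ms}(f)\le2p^2t/N.$$

As $D\to\infty$, the two values of $F$ occurring in (6) converge in law to standard normals $\xi,\xi'$ that are jointly Gaussian with correlation $c=\varphi(p^2t)/N>0$. Let $a_j$ be the coefficients of $\psi$ in the orthonormal Hermite basis. Then $a_1=\mathbb E[\psi'(\xi)]=p$, and so

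$$\mathbb E[\psi(\xi)\psi(\xi')]=\sum_ja_j^2c^j\ge p^2c,\qquad p^2<\mathbb E[\psi(\xi)^2]<1.$$

Because $\psi$ is bounded and continuous, for large $D$ we have $\sigma^2\ge p^2$ and, by (2), $\varrho-1\ge p^2\varphi(p^2t)$. Concavity gives $\varphi(p^2t)\ge p^2\varphi(t)$. Now divide the loss by $2b$ and take $\delta=p^2/(4b^2)$. □

Theorem 2 characterizes the condition $\varrho=O(1)$. One might hope for a stability notion that characterizes $\varrho=1+o(1)$ for all algorithms. This is impossible for any notion under which the average of two stable losses is stable.

**Lemma 5.** *There are two losses on a common distribution, each with $\varrho=1$, whose average has $\varrho\to1+1/\sinh(1)$ as $N\to\infty$. All three sequences of instances are noisy.*

*Proof.* With $z=(u,v)$ as above, take the losses $(1+f)/2$ and $(1+f')/2$, where
$$f=u\sin\Big(N^{-1/2}\sum_iv_i\Big),\qquad f'=v\sin\Big(N^{-1/2}\sum_iu_i\Big).$$
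For each of $f$ and $f'$, the expectation (6) vanishes, because it contains a sign independent of all other factors. The two functions are orthogonal, and each has second moment tending to $(1-e^{-2})/2$. For $f+f'$, the two cross terms in (6) sum to
$$2\big(\sin(N^{-1/2})\cos^{N-1}(N^{-1/2})\big)^2=\frac{2e^{-1}+o(1)}N.$$
The ratio $\varrho$ is unchanged by scaling the loss. So (2) gives $\varrho-1\to2e^{-1}/(1-e^{-2})=1/\sinh(1)$. □

### 5.2 Variance reduction for risk minimizers

The obstruction in Lemma 5 disappears for algorithms that minimize the loss on which they are evaluated, provided they do not overfit.

**Definition 4 (Risk minimizer).** *An algorithm $\mathcal A$ is a regularized risk minimizer if there are a class $\mathcal H$ and a function $R:\mathcal H\to\mathbb R$ such that, for every $S$ of size $N$, the hypothesis $\mathcal A(S)$ minimizes*
$$J_S(h):=\ell_h(S)+R(h)$$
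*over $\mathcal H$. Its optimism is $\omega:=\mathbb E[\bar\ell_{\mathcal A(S)}-\ell_{\mathcal A(S)}(S)]$.*

The class and the regularizer may depend on $N$, and ties may be broken in any symmetric way. The optimism is $O(1/N)$ for $O(1/N)$-uniformly stable algorithms, such as bounded SVM regression and regularized least squares [3]. It is $O(1/\sqrt N)$ for classification over a class of fixed VC dimension.

**Theorem 4.** *Write $V(b):=\frac1k\mathbf{var}[\mathtt{gen}_1]+(1-\frac1k)\frac b2$. Every regularized risk minimizer satisfies*
$$V(\beta^*)-\frac{2M\omega}m\le\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\le V(\beta^*),$$
$$V(\tilde\gamma)-\frac{2M\omega}n\le\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\le V(\tilde\gamma).$$
*Consequently, if $M\omega=o(\sigma^2)$, then for any sequence of fold numbers,*
$$\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]=\frac{1+o(1)}k\mathbf{var}[\mathtt{gen}_1]\quad\Longleftrightarrow\quad\beta^*=o(\sigma^2/m).$$
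*If $kM\omega=o(\sigma^2)$, the same equivalence holds with $\tilde\gamma$ in place of $\beta^*$.*

*Proof.* We show that the kernels of $g$ are nearly symmetric, in the sense that

$$\sum_d\lambda_d^-\le2M\omega.\tag{12}$$

The idea is to compare the loss on $z$ with the change in the optimal objective value when $z$ joins the sample. That value is symmetric in all $N+1$ examples.

For $Z=S\cup z$, define

$$W(Z):=(N+1)\min_{y\in Z}J_Z(\mathcal A(Z\setminus y)),\qquad G(S,z):=(N+1)J_Z(\mathcal A(S))-W(Z).$$

Then $W$ is fully symmetric and $G\ge0$. Both are bounded, because optimality forces $|R(\mathcal A(S))-R(\mathcal A(S'))|\le M$ for any two training sets.

For every $h\in\mathcal H$,

$$(N+1)J_Z(h)=(N+1)J_S(h)+\ell_h(z)-\ell_h(S).\tag{13}$$

Apply (13) to $\mathcal A(S)$ and to a hypothesis attaining the minimum in $W$. Since $\mathcal A(S)$ minimizes $J_S$ and $|\ell_h(z)-\ell_h(S)|\le M$, we obtain $G\le2M$.

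Also, for every $h\in\mathcal H$,

$$(N+1)J_Z(h)=\sum_{y\in Z}J_{Z\setminus y}(h)\ge\sum_{y\in Z}J_{Z\setminus y}(\mathcal A(Z\setminus y)).$$

Hence $\mathbb E[W]\ge(N+1)\,\mathbb E[J_S(\mathcal A(S))]$. Taking expectations in (13) at $h=\mathcal A(S)$ now gives $\mathbb E[G]\le\omega$. Together with $0\le G\le2M$, this yields

$$\|G^\circ\|^2\le\|G\|^2\le2M\omega.$$

By (13), $G$ differs from $L-W$ by a function of $S$ alone. Thus $g=W^\circ+G^\circ$. By Theorem 1, the kernel of $W^\circ$ at $(A;z)$ is

$$\sum_{C\subseteq A\cup z}(-1)^{|(A\cup z)\setminus C|}\,\mathbb E[W\mid C],$$

which is fully symmetric. It follows that $g_d^-=(G^\circ)_d^-$ for all $d$. Therefore $\sum_d\lambda_d^-\le\|G^\circ\|^2$, proving (12).

By (5) and (8),

$$m\big(V(\beta^*)-\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\big)=\sum_{d\ge1}w_d\lambda_d^-,$$
$$m\big(V(\tilde\gamma)-\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\big)=\sum_{d\ge1}(d+1)w_d\lambda_d^-.$$

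We have $w_d\le1$, and $(d+1)w_d\le k$ by (9). So (12) gives both pairs of inequalities. The equivalences follow on dividing by $\sigma^2/m$. □

For fixed $k$ the criterion takes a simple form. Let

$$\Delta_r:=\mathbb E\big[(g(S,z)-g(S',z))^2\big],$$

where $S'$ is $S$ with $r$ examples redrawn. Thus $\Delta_1=\gamma$, while $\Delta_N$ compares two independently trained hypotheses. We need one auxiliary estimate. Stability of risk minimizers under replacement of many examples was studied earlier by Caponnetto and Rakhlin [4].

**Lemma 6.** *A regularized risk minimizer has $\Delta_r\le6M\omega\sqrt r$ for $1\le r\le N$.*

*Proof.* Let $S_0$ have size $N-r$ and let $T,T',T''$ have size $r$, all independent. Let $h,h',h''$ be trained on $S_0\cup T$, $S_0\cup T'$, and $S_0\cup T''$, respectively.

The variable $N\big(J_{S_0\cup T}(h')-J_{S_0\cup T}(h)\big)$ is nonnegative. Its mean is $r\omega$, since the contributions of $S_0$ and $R$ cancel in expectation. The same holds for $h''$. Subtracting gives

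$$\mathbb E\Big|c+\sum_{z\in T}f(z)\Big|\le2r\omega,\qquad f:=\ell_{h'}-\ell_{h''},$$

where $c$ and $f$ are determined by $S_0,T',T''$.

Write $T=(z_i)$, let $(\hat z_i)$ be an independent copy, and set $\xi_i=f(z_i)-f(\hat z_i)$. Then $\mathbb E|\sum_i\xi_i|\le4r\omega$. Given $f$, the $\xi_i$ are independent, symmetric, and bounded by $2M$ in absolute value. Unconditionally, $\mathbb E[\xi_i^2]=2\Delta_r$.

Khintchine's inequality [15] states that $\mathbb E|\sum_i\epsilon_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ for independent uniform signs $\epsilon_i$. Hence

$$4r\omega\ge\frac1{\sqrt2}\,\mathbb E\Big[\Big(\sum_i\xi_i^2\Big)^{1/2}\Big]\ge\frac{\mathbb E[\sum_i\xi_i^2]}{2\sqrt2\,M\sqrt r}=\frac{\sqrt r\,\Delta_r}{\sqrt2\,M}.$$

The claim follows because $4\sqrt2<6$. □

**Theorem 5.** *Fix $k\ge3$ and let $n\to\infty$. For regularized risk minimizers in the noisy setting with $\omega=O(1/\sqrt N)$,*
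$$\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]=\frac{1+o(1)}k\mathbf{var}[\mathtt{gen}_1]\quad\Longleftrightarrow\quad\Delta_N\to0.$$

Sufficiency is contained in [1, Theorem 3]. The new statement is necessity.

*Proof.* By Theorem 4 and (5), the left-hand condition is equivalent to $\sum_{d\ge1}d\,w_d\lambda_d\to0$. Theorem 1 gives

$$\Delta_r=2\sum_{d\ge1}\lambda_d\Big(1-\binom{N-r}d\Big/\binom Nd\Big),$$

and in particular $\Delta_N=2\sum_{d\ge1}\lambda_d$. Sufficiency follows from $d\,w_d\le k-1$.

Conversely, suppose $\sum_{d\ge1}d\,w_d\lambda_d\to0$. Since $k\ge3$, the limit (11) is positive, so $\lambda_d\to0$ for each fixed $d\ge1$. Fix an integer $D\ge1$ and put $r=\lceil N/D\rceil$. For $d\ge D$,
$$\binom{N-r}d\Big/\binom Nd\le(1-r/N)^d\le1/e.$$
Hence $\sum_{d\ge D}\lambda_d\le\Delta_r\le6M\omega\sqrt r$, by Lemma 6. It follows that $\limsup_n\Delta_N=O(1/\sqrt D)$, and $D$ is arbitrary. □

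## 6 Conclusions and open problems

Mean-square stability becomes necessary as well as sufficient for variance reduction once the loss is averaged over a fold and terms that cancel are ignored. The resulting parameter determines the order of the reduction, down to the level $1/k$, for every symmetric algorithm. For risk minimizers with small optimism it also determines the leading constant. When only mean-square stability is known, Theorem 3 gives the exact extremes.

Three questions remain. Theorem 4 requires the training and evaluation losses to coincide, and an extension to surrogate losses would be useful. Our extremal examples have real-valued losses, so a smaller function than $\varphi$ may suffice for deterministic classifiers with the $\{0,1\}$ loss in the noisy setting. Finally, we do not know whether an $L_p$ version of essential stability characterizes the higher moments.
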